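# A ONE-STEP PROOF OF THE LOWEST COMMON ANCESTOR THEOREM FOR PROBABILISTIC HIERARCHIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of Zügner et al. (2022): in a hierarchy whose nodes choose their parents independently, the lowest common ancestor of two leaves has the same distribution as the first common node of two independent random walks. We advance the lower of two starting nodes by one step. This gives the same recursion in both models, and the recursion has only one solution. The closed form for this solution then follows by substitution. The argument is self-contained and needs no sums over paths, couplings, or stopping times.

## 1 INTRODUCTION

Quality measures for hierarchical clustering, such as the Dasgupta cost, depend on the lowest common ancestors (LCAs) of pairs of leaves. To optimize such measures by gradient descent, Zügner et al. (2022) let each node of the hierarchy choose its parent at random. Their main result (their Theorem 5) says that the resulting LCA probabilities can be computed from two independent random walks. This is not automatic, because two paths in a tree stay together after meeting, whereas independent walks may separate again.

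**Related work.** Earlier arguments fall into two groups: those that sum over paths and those that reveal paths gradually. The proof of Zügner et al. (2022) belongs to the first. It splits a pair of tree paths at their LCA, factors their joint probability, sums out the shared tail, and matches the result with a corresponding sum for walks. Their closed form uses two further probabilistic arguments, one for single paths and one that decomposes the walks at their first common node.

In the second group, one reveals the path from one leaf and then reveals the other path until it hits the first. This is the beginning of the algorithm of Wilson (1996), on a graph with no loops to erase. The same principle of independence until meeting underlies the decoupled ancestral lines of Hammond & Sheffield (2013) and Igelbrink & Wakolbinger (2022, Secs. 4–5). The latter also use a translation-invariant counterpart of the closed form. This route is short, but it relies on the parents outside a randomly explored set keeping their original law, and the closed form again needs a decomposition at a random node.

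We borrow our technique from pedigree analysis. There, the path sums of Wright (1922) for kinship can be avoided by replacing the younger of two individuals with its parents (Emik & Terrill, 1949; Lange, 1997). Similarly, Jeh & Widom (2002) identify SimRank with a meeting statistic of random walks by showing that both satisfy one recursion on pairs. The identities below are due to Zügner et al., apart from their extension to internal starting nodes. Our contribution is their proof by this classical technique.

**Contributions.** We **(1)** prove the main theorem by conditioning only on the first step from one fixed node. We **(2)** obtain the closed form from the same recursion with no further probabilistic argument, and **(3)** read off the ancestor probabilities as a special case. One induction thus gives Theorems 2, 4, 5 and 6 of Zügner et al., and their path expansion (Theorem 3) is no longer needed.

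## 2 PROBABILISTIC HIERARCHY PRELIMINARIES

**Probabilistic hierarchies.** There are $n$ leaves $v_i$ and $n'$ internal nodes $z_k$, with root $z_{n'}$. The matrices $A\in[0,1]^{n\times n'}$ and $B\in[0,1]^{n'\times n'}$ contain the parent probabilities of leaves and internal nodes, respectively. The matrix $B$ is strictly upper triangular. All rows of $A$ and $B$ sum to one, except for the zero row of the root. Entries may equal $0$ or $1$, so discrete hierarchies are included.

We identify $v_1,\dots,v_n,z_1,\dots,z_{n'}$, in this order, with the elements of $\mathcal S=\{1,\dots,s\}$, and put

$$Q=\begin{bmatrix}0&A\\0&B\end{bmatrix}.$$

Then $Q_{xu}=0$ unless $u>x$. All vectors are rows. We write $e_x$ for the $x$-th unit vector, $C_x$ for row $x$ of a matrix $C$, and $\odot$ for the entrywise product.

**Two models.** Given $x,y\in\mathcal S$, each of the following models generates an increasing path from $x$ to the root and one from $y$ to the root.

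- *Tree sampling* ($\mathcal T$). Every non-root node $w$ independently draws a parent $\pi(w)$ from the distribution $Q_w$. The paths are $x,\pi(x),\pi(\pi(x)),\dots$ and $y,\pi(y),\pi(\pi(y)),\dots$
- *Markov chain* ($\mathcal M$). The paths are independent random walks from $x$ and $y$ with transition probabilities $Q$, stopped at the root.

In either model, $x\wedge y$ is the smallest node lying on both paths, starting nodes included. It exists because both paths contain the root. The two paths need not reach it after the same number of steps.

**Conventions.** For distinct leaves, $x\wedge y$ is an internal node and is exactly the LCA of Zügner et al. They append an absorbing state after the root, which does not affect it. For two identical leaves they define the LCA probabilities directly as the parent probabilities, so that case needs no proof. We use $x\wedge x=x$, which is the convenient boundary value for induction.

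## 3 LCA PROBABILITIES VIA A ONE-STEP RECURSION

**Outline.** Sec. 3.1 states the recursion and the main theorem. Sec. 3.2 solves the recursion and specializes the solution to leaves. Sec. 3.3 gives an example.

### 3.1 Equality of the two models

Let $L^{(\mathcal T)}(x,y)\in\mathbb R^s$ and $L^{(\mathcal M)}(x,y)\in\mathbb R^s$ be the distributions of $x\wedge y$ in the two models. The key observation is that if $x<y$, the path from $y$ cannot visit $x$. We can therefore take the first step from $x$ and then forget $x$.

**Definition 1** (Pair Recursion). *A function $F:\mathcal S\times\mathcal S\to\mathbb R^s$ solves the pair recursion if*

$$F(x,y)=F(y,x),\qquad F(x,x)=e_x\qquad\text{for all }x,y, \tag{1}$$

$$F(x,y)=\sum_{u>x}Q_{xu}\,F(u,y)\qquad\text{for all }x<y. \tag{2}$$

**Theorem 1** (Main Theorem). *The pair recursion has at most one solution, and both $L^{(\mathcal T)}$ and $L^{(\mathcal M)}$ solve it. Hence, for all $x,y,z\in\mathcal S$,*

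$$p^{(\mathcal T)}(z=x\wedge y)=p^{(\mathcal M)}(z=x\wedge y).$$

*(See proof in App. A.1)*

Taking $x=v_i$, $y=v_j$ and $z=z_k$ gives Theorem 5 of Zügner et al. From now on, $L$ denotes the common distribution.

### 3.2 Closed form

Let $N=(I-Q)^{-1}$. The matrices $I-Q$, $N$ and $N\odot N$ are upper triangular with unit diagonal, and hence invertible.

**Theorem 2.** *For all $x,y\in\mathcal S$,*

$$L(x,y)=(N_x\odot N_y)\,(N\odot N)^{-1}. \tag{3}$$

*(See proof in App. A.2)*

To recover the formulas used in clustering, write

$$N=\begin{bmatrix}I&P\\0&I+\tilde P\end{bmatrix},\qquad P=A(I-B)^{-1},\qquad \tilde P=(I-B)^{-1}-I.$$

**Theorem 3.** *In both models, $z$ lies on the path from $x$ with probability $N_{xz}$. For leaves $v_i\ne v_j$, the vector $\ell\in\mathbb R^{n'}$ with entries $\ell_k=p(z_k=v_i\wedge v_j)$ satisfies*

$$\ell=(P_i\odot P_j)(I+\tilde P\odot\tilde P)^{-1},\qquad\text{equivalently}\qquad \ell_k=P_{ik}P_{jk}-\sum_{k'<k}\ell_{k'}\,(\tilde P_{k'k})^2. \tag{4}$$

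*(See proof in App. A.3)*

These three statements give Theorems 2, 6 and 4 of Zügner et al., respectively.

### 3.3 An example

Let two leaves each choose $z_1$ or $z_2$ with equal probability. Let $z_1$ choose $z_2$ or the root $z_3$ with equal probability. In the coordinates $z_1,z_2,z_3$, the recursion gives $L(z_1,z_2)=(0,\tfrac12,\tfrac12)$, and then

$$L(v_1,v_2)=\tfrac14(1,0,0)+\tfrac14(0,1,0)+\tfrac12\left(0,\tfrac12,\tfrac12\right)=\left(\tfrac14,\tfrac12,\tfrac14\right)$$

in both models. By contrast, the probability that both paths contain $z_2$ is $5/8$ for the tree and $9/16$ for the walks.

The recursion explains the difference. The probability that both paths contain $z$ also obeys Eq. (2) in both models, but its value at $(x,x)$ is $N_{xz}$ for the tree and $N_{xz}^2$ for the walks. For the LCA, the boundary values agree.

## 4 CONCLUSION

Tree sampling and independent walks have the same LCA distribution because they agree when the starting nodes coincide and behave identically when the lower node takes a step. Allowing internal starting nodes turns this observation into an induction, which proves both the equality and the closed form.

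## REFERENCES

L. O. Emik and C. E. Terrill. Systematic procedures for calculating inbreeding coefficients. *Journal of Heredity*, 40:51–55, 1949.

A. Hammond and S. Sheffield. Power law Pólya's urn and fractional Brownian motion. *Probability Theory and Related Fields*, 157:691–719, 2013.

J. L. Igelbrink and A. Wakolbinger. Asymptotic Gaussianity via coalescence probabilities in the Hammond-Sheffield urn. arXiv:2201.06576, 2022.

G. Jeh and J. Widom. SimRank: A measure of structural-context similarity. In *KDD*, 2002.

K. Lange. *Mathematical and Statistical Methods for Genetic Analysis*. Springer, 1997.

D. B. Wilson. Generating random spanning trees more quickly than the cover time. In *STOC*, 1996.

S. Wright. Coefficients of inbreeding and relationship. *The American Naturalist*, 56:330–338, 1922.

D. Zügner, B. Charpentier, S. Geringer, M. Ayle, and S. Günnemann. End-to-end learning of probabilistic hierarchies on graphs. In *ICLR*, 2022.

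## A PROOFS

### A.1 PROOF OF THEOREM 1

*Proof.* Eqs. (1) and (2) determine $F(x,y)$ by downward induction on $x+y$. If $x=y$, the value is prescribed. Otherwise we may assume $x<y$ by symmetry, and every pair on the right of Eq. (2) has a larger sum.

Both models satisfy Eq. (1) by definition. For Eq. (2), let $x<y$. The path from $y$ avoids $x$, so deleting $x$ from the other path leaves their smallest common node unchanged. The first step from $x$ goes to $u$ with probability $Q_{xu}$. Given this step, the remaining paths are distributed as the paths from $u$ and $y$ in the same model:

- In $\mathcal T$, the paths from $u$ and $y$ use only the parents of nodes greater than $x$, which are independent of $\pi(x)$.
- In $\mathcal M$, the first walk continues as a walk from $u$, still independent of the second.

Averaging over $u$ gives Eq. (2). $\square$

### A.2 PROOF OF THEOREM 2

*Proof.* We check that the right side of Eq. (3) solves the pair recursion. It is symmetric in $x$ and $y$. For $x=y$ it equals $e_x$, since $N_x\odot N_x$ is row $x$ of $N\odot N$.

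Let $x<y$. The identity $N=I+QN$ gives $N_x=e_x+\sum_{u>x}Q_{xu}N_u$. Also $e_x\odot N_y=0$, because $N_{yx}=0$. Therefore

$$N_x\odot N_y=\sum_{u>x}Q_{xu}\,(N_u\odot N_y).$$

Multiplying on the right by $(N\odot N)^{-1}$ gives Eq. (2). The claim follows from the uniqueness in Theorem 1. $\square$

### A.3 PROOF OF THEOREM 3

*Proof.* Multiply Eq. (3) on the right by $N\odot N$ and take coordinate $z$:

$$\sum_{w\le z}p(w=x\wedge y)\,N_{wz}^2=N_{xz}N_{yz}. \tag{5}$$

First set $y=z$. Since $x\wedge z\ge z$ and $N_{zz}=1$, this reads $p(z=x\wedge z)=N_{xz}$. The event $z=x\wedge z$ says precisely that $z$ lies on the path from $x$.

Next set $x=v_i$, $y=v_j$ and $z=z_k$, with $i\ne j$. Only internal nodes $w$ contribute, so Eq. (5) becomes

$$\ell_k+\sum_{k'<k}\ell_{k'}\,(\tilde P_{k'k})^2=P_{ik}P_{jk}.$$

Since $\tilde P$ is strictly upper triangular, these equations say that $\ell\,(I+\tilde P\odot\tilde P)=P_i\odot P_j$, and the matrix on the left is invertible. This proves both forms of Eq. (4). $\square$
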